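\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\rad}{rad}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sy{\mathbb{S}}
\def\fa{\mathfrak{a}}
\def\ra{\bar{\mathfrak{a}}}
\def\fs{\mathfrak{s}}

\begin{document}

\title{On Lyusternik--Graves theorems for the relative Aubin property and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative Aubin property describes the Lipschitz stability of a multifunction at boundary points of its domain. We determine when the local form of this property survives perturbation, and we give criteria for it that do not involve the domain. Every closed multifunction between Banach spaces that has the property obeys a dichotomy. If it is single-valued on the boundary of its local domain, then the Lyusternik--Graves theorem holds for it with the classical constant. Otherwise a perturbation of Lipschitz modulus zero destroys the property. In finite dimensions, we characterize the stable case by a pointbased criterion, and we compute the exact constant and the radius of stability. For a class of graphs containing all smooth systems with convex constraint sets in Banach spaces, we prove that the property, stable or not, is equivalent to a uniform Hoffman bound for the linearizations. As an application, we classify the nonlinear semidefinite constraints that have it.
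\end{abstract}

\section{Introduction}

The {\it Aubin property} is the basic form of Lipschitz stability for problems whose solutions need not be unique. A multifunction $F:X\rightrightarrows Y$ has this property around $(\bar x,\bar y)\in\gph F$ if
$$
d(y,F(x'))\le\kappa\|x-x'\|
$$
for some $\kappa$, all $(x,y)\in\gph F$ near $(\bar x,\bar y)$ and all $x'$ near $\bar x$. Let $\fa$ be the infimum of such $\kappa$. The usefulness of the property rests on four theorems. The Lyusternik--Graves theorem says that it persists when a mapping of Lipschitz modulus less than $1/\fa$ is added to $F^{-1}$; see \cite{DR}. In finite dimensions, the radius theorem \cite{DLR} shows that $1/\fa$ is the exact threshold (see \cite{GK} for Asplund spaces), and the Mordukhovich criterion \cite{Mor93} characterizes the property by $D^*F(\bar x,\bar y)(0)=\{0\}$. Finally, the theorems of Robinson \cite{Rob} and Aubin \cite{AF,DQZ} derive it from the surjectivity of linearizations.

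The Aubin property fails at every boundary point of $\dom F$. At such points one uses the {\it Aubin property with respect to a set} $\mathcal C$, in which $x$ and $x'$ are confined to $\mathcal C$ \cite[Definition~9.36]{RW}. For closed convex $\mathcal C$, Meng, Li, Yao and Yang \cite{MLYY} characterized it by a projectional coderivative; see \cite{YMLY,YY} for manifolds and for affine variational inequalities. Qin, Thinh and Yao \cite{QTY} removed the projection by keeping only the normals that point into $\mathcal C$. They singled out the case $\mathcal C=\dom F$, called the {\it relative Aubin property}, and characterized it when $\dom F$ is closed and convex. Mordukhovich, Wu and Yang \cite{MWY} treated convex sets in reflexive spaces. Calculus rules are given in \cite{MWY,TQY,YMLY}, and sufficient conditions for nonconvex $\mathcal C$ in \cite{BGO}. Perturbation theorems for regularity along prescribed directions appear in \cite{AAI,Iof}.

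In all these results the set is part of the data. The domain of a nonlinear problem, however, is the set of parameters for which the problem is solvable. It is usually unknown and nonconvex, and it moves when the problem is perturbed. This leads to two questions. Which relatively Lipschitz problems remain so under perturbation? Can the property be recognized from derivatives of the graph alone? Surjectivity is not available here, and the derivative at the reference point is not enough: the inverse of the zero function on $\R$ has the relative Aubin property, while the inverse of $y\mapsto y^2$ does not.

\medskip

We study these questions for the local form of the property (Definition~\ref{def-lra}), whose exact constant is denoted by $\ra$. Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec-pert}, we answer the first question for arbitrary closed multifunctions between Banach spaces. The property is stable if and only if $F$ is locally single-valued on the boundary of its local domain. It then persists under all perturbations of modulus less than $1/\ra$ (Theorem~\ref{thm-dich}), and an implicit multifunction theorem holds.
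\item In Section~\ref{sec-crit}, we characterize the stable property in finite dimensions by a pointbased condition that uses no domain, no projection and no convexity. We also prove that the radius of stability is $1/\ra$ in the stable case and $0$ otherwise (Theorem~\ref{thm-crit}).
\item In Section~\ref{sec-lin}, we answer the second question, including the unstable case, for graphs with the Shapiro property. The constant $\ra$ is the upper limit of the Hoffman constants of the graphical derivatives (Theorem~\ref{thm-lin}). We deduce that a nonlinear semidefinite constraint has the property exactly under Robinson's constraint qualification and in two explicit exceptional cases (Theorem~\ref{thm-sdp}).
\end{itemize}

Several earlier ideas are used or extended. Luo and Tseng \cite{LT} determined when the Hoffman constant of a linear system stays bounded under perturbation of its matrix, and their result is a linear precursor of Section~\ref{sec-pert}. The coupling of secants with normals in Section~\ref{sec-crit} follows the work on metric subregularity in \cite{Gfr,DGKO}. There one end of each secant is the reference point. Here both ends move, as in Kummer's inverse function theorem \cite{Kum}. Conditions of constant rank type that are sufficient for error bounds in finite dimensions are given in \cite{Jan,MM,AHMR}. Zheng and Ng \cite{ZN} characterized the calmness of subsmooth multifunctions by means of normal cones to the solution set, which Theorem~\ref{thm-lin} does not require.

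\section{Preliminaries}

The spaces $X,Y,P$ are real Banach spaces, and products carry the maximum norm. The closed ball with center $z$ and radius $r$ is $\B(z,r)$. We put $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. Points of $X\times Y$ are written $z=(x,y)$, $z'=(x',y')$, $\hat z=(\hat x,\hat y)$, and so on.

We fix a multifunction $F:X\rightrightarrows Y$ whose graph $G$ is locally closed around $\bar z=(\bar x,\bar y)\in G$. We write $G_r:=G\cap\B(\bar z,r)$, always with $r>0$ so small that $G_r$ is closed. The exact Aubin constant of $F$ around $z\in G$ is denoted by $\fa F(z)$. We call $z$ {\it critical} if $\fa F(z)=\infty$. The noncritical points form a relatively open subset of $G$.

\begin{definition}\label{def-lra}
$F$ has the {\it local relative Aubin property} around $\bar z$ if there are $\kappa,r>0$ such that
\begin{equation}\label{lra}
d(y,F(x'))\le\kappa\|x-x'\|\qquad\forall\,(x,y),(x',y')\in G_r .
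\end{equation}
The infimum of all such $\kappa$ is denoted by $\ra F(\bar z)$.
\end{definition}

If \eqref{lra} holds and $\kappa_1>\kappa$, then $F(x')$ contains a point within $\kappa_1\|x-x'\|$ of $y$. We use this observation, and its analogues for similar estimates, without further comment.

\begin{lemma}\label{lem-dom}
Let \eqref{lra} hold. Put $\delta:=r/(2+2\kappa)$ and
$$D:=\{x\in\B(\bar x,\delta)\mid F(x)\cap\B(\bar y,r)\ne\emptyset\}.$$

{\rm (i)} $D$ is closed, and $d(\bar y,F(x))\le\kappa\|x-\bar x\|$ for all $x\in D$.

{\rm (ii)} Let $z\in G$ and $\|z-\bar z\|<\delta$. Then $z$ is critical if and only if $x\in\bd D$. If $z$ is not critical, then $\fa F(z)\le\kappa$.
\end{lemma}

\begin{proof}
(i) The inequality is a case of \eqref{lra}. Let $x_k\in D$ converge to $x$. Passing to a subsequence, assume that $(\kappa+1)\sum_k\|x_{k+1}-x_k\|<r/2$. Since $\kappa\delta<r/2$, there is $y_1\in F(x_1)\cap\B(\bar y,r/2)$. By \eqref{lra}, we can choose successively $y_{k+1}\in F(x_{k+1})$ with $\|y_{k+1}-y_k\|\le(\kappa+1)\|x_{k+1}-x_k\|$. The points $(x_k,y_k)$ stay in $G_r$ and converge. Hence $x\in D$.

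(ii) Clearly $x\in D$. If $x\in\inte D$, then every $x'$ near $x$ is the first component of a point of $G_r$, so \eqref{lra} gives $\fa F(z)\le\kappa$. If $z$ is not critical, then $F(x')$ meets $\B(\bar y,r)$ for all $x'$ near $x$, so $x\in\inte D$.
\end{proof}

\begin{remark}
We call $D$ the {\it local domain}. By (i), it does not depend on $r$ near $\bar x$, and $F$ has the Aubin property with respect to $D$. The relative Aubin property of \cite{QTY} holds if and only if the local one holds and $D$ coincides with $\dom F$ near $\bar x$. The latter is the case whenever $d(\bar y,F(x))\to0$ as $x\to\bar x$ in $\dom F$. Since values far from $\bar y$ can enlarge $\dom F$ arbitrarily, only the local property is determined by the graph near $\bar z$.
\end{remark}

A {\it perturbation} is a mapping $f$ from a neighbourhood of $\bar y$ into $X$ with $f(\bar y)=0$ and
$$
\lip f(\bar y):=\limsup_{y,y'\to\bar y,\ y\ne y'}\frac{\|f(y)-f(y')\|}{\|y-y'\|}<\infty .
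$$
We put $F_f:=(F^{-1}+f)^{-1}$. Thus
$$
F_f(p)=\{y\mid y\in F(p-f(y))\},\qquad \gph F_f=\{(x+f(y),y)\mid (x,y)\in G\},
$$
and $(F_f)_g=F_{f+g}$.

We need two classical facts. The first is Ekeland's principle \cite{Eke}. If $(E,\varrho)$ is a complete metric space, $\varphi:E\to[0,\infty)$ is continuous and $w_0\in E$, then there is $\hat w\in E$ such that
\begin{equation}\label{eke}
\varphi(\hat w)+\varrho(\hat w,w_0)\le\varphi(w_0)\quad\text{and}\quad\varphi(\hat w)\le\varphi(w)+\varrho(w,\hat w)\quad\forall\,w\in E .
\end{equation}
The second is the Mordukhovich criterion \cite{Mor93}, \cite[Theorem~9.40]{RW}. If $X$ and $Y$ are Euclidean spaces, $G$ is locally closed around $z$, and $N(z,G)$ is the limiting normal cone, then
\begin{equation}\label{mor}
1/\fa F(z)=\inf\{\|y^*\|\mid (x^*,y^*)\in N(z,G),\ \|x^*\|=1\}.
\end{equation}

\section{Perturbations of the Relative Aubin Property}\label{sec-pert}

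We first introduce the condition that decides stability.

\begin{definition}
$F$ is {\it pinched} at $\bar z$ if there is $r>0$ such that $F(x)\cap\B(\bar y,r)=\{y\}$ for every critical point $(x,y)\in G_r$.
\end{definition}

Under the local relative Aubin property, Lemma~\ref{lem-dom} shows that this means that a localization of $F$ is single-valued on $\bd D$ near $\bar x$. Nothing is required over the interior of $D$.

\begin{definition}\label{def-alt}
Let $\fs F(\bar z)$ be the infimum of all $\kappa>0$ for which there is $r>0$ such that every $z\in G_r$ satisfies at least one of the following conditions:

(a) $\fa F(z)\le\kappa$;

(b) $\|y'-y\|\le\kappa\|x'-x\|$ for all $z'\in G_r$.
\end{definition}

If the condition in one of the last three definitions holds for some $r$, then it holds for all smaller $r$. Definition~\ref{def-alt} does not mention the domain, and different points may use different alternatives. The next result shows that the two alternatives combine without loss in the constant.

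\begin{proposition}\label{pro-alt}
If $F$ is pinched at $\bar z$, then $\fs F(\bar z)=\ra F(\bar z)$. Otherwise $\fs F(\bar z)=\infty$.
\end{proposition}

\begin{proof}
Suppose that $\kappa$ and $r$ are as in Definition~\ref{def-alt}. Every critical point of $G_r$ satisfies (b), so $F$ is pinched. We show that $\ra F(\bar z)\le\kappa$.

Fix $\kappa<\kappa_1<\kappa_2$ and $r'>0$ with $(3+2\kappa_2)r'<r$. Let $z,z'\in G_{r'}$. Apply \eqref{eke} on $G_r$, starting from $z$, with $\varphi(\xi,\eta):=\kappa_2\|\xi-x'\|$ and
\begin{equation}\label{metric}
\varrho((\xi,\eta),(\xi',\eta')):=\max\{\kappa_1\|\xi-\xi'\|,\|\eta-\eta'\|\}.
\end{equation}
The resulting point $\hat z$ satisfies
\begin{equation}\label{alt1}
\kappa_2\|\hat x-x'\|+\|\hat y-y\|\le\kappa_2\|x-x'\|.
\end{equation}
In particular, $\|\hat z-\bar z\|<r$. If $\hat x=x'$, then \eqref{alt1} gives $d(y,F(x'))\le\kappa_2\|x-x'\|$.

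Let $\hat x\ne x'$, and suppose that $\hat z$ satisfies (a). For small $t>0$ and $\xi_t:=\hat x+t(x'-\hat x)$, there is $w_t=(\xi_t,\eta_t)\in G_r$ with $\|\eta_t-\hat y\|\le\kappa_1t\|x'-\hat x\|$. Then
$$
\varphi(w_t)+\varrho(w_t,\hat z)=\varphi(\hat z)-(\kappa_2-\kappa_1)t\|x'-\hat x\|<\varphi(\hat z),
$$
which contradicts \eqref{eke}. Hence $\hat z$ satisfies (b), and \eqref{alt1} yields
$$
d(y,F(x'))\le\|y-y'\|\le\|y-\hat y\|+\kappa\|\hat x-x'\|\le\kappa_2\|x-x'\|.
$$
Letting $\kappa_2\downarrow\kappa$, we obtain $\ra F(\bar z)\le\kappa$.

Conversely, let $F$ be pinched and let \eqref{lra} hold, both with the same $r$. Take $\delta$ from Lemma~\ref{lem-dom} and $0<r'<\delta$, so that $(1+2\kappa)r'<r$. Every noncritical $z\in G_{r'}$ satisfies (a) by that lemma. If $z\in G_{r'}$ is critical and $z'\in G_{r'}$, then
$$d(y',F(x))\le\kappa\|x-x'\|\le2\kappa r'<r-r'.$$
The points of $F(x)$ outside $\B(\bar y,r)$ are at distance at least $r-r'$ from $y'$, and the only point inside is $y$. Hence $\|y'-y\|=d(y',F(x))$, and (b) holds on $G_{r'}$. Thus $\fs F(\bar z)\le\kappa$.
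\end{proof}

Each alternative is stable by itself. This gives an implicit multifunction theorem.

\begin{theorem}\label{thm-impl}
Let $F$ be pinched at $\bar z$, with $\kappa_0:=\ra F(\bar z)<\infty$. Let $h:P\times Y\to X$ satisfy $h(\bar p,\bar y)=\bar x$ and
$$\|h(p,y)-h(p',y')\|\le L\|p-p'\|+\ell\|y-y'\|$$
near $(\bar p,\bar y)$, where $L,\ell>0$ and $\kappa_0\ell<1$. Then $S(p):=\{y\mid y\in F(h(p,y))\}$ is pinched at $(\bar p,\bar y)$, and
$$
\ra S(\bar p,\bar y)\le\frac{\kappa_0L}{1-\kappa_0\ell}.
$$
\end{theorem}

\begin{proof}
The graph of $S$ is the preimage of $G$ under $\Theta(p,y):=(h(p,y),y)$, so it is locally closed. Fix $\kappa_0<\kappa<\kappa_1<1/\ell$. By Proposition~\ref{pro-alt}, Definition~\ref{def-alt} is satisfied with $\kappa$ and some $r$. Take a closed ball $U$ around $(\bar p,\bar y)$ such that the estimate for $h$ holds on a neighbourhood of $U$ and $\Theta(U)\subset\B(\bar z,r/2)$. Let $(p,y)\in\gph S\cap U$ and $z:=\Theta(p,y)$.

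If $z$ satisfies (b), then $\|y'-y\|\le\kappa L\|p'-p\|+\kappa\ell\|y'-y\|$ for all $(p',y')\in\gph S\cap U$. So $(p,y)$ satisfies (b) for $S$ with the constant $\kappa L/(1-\kappa\ell)$.

If $z$ satisfies (a), we use the usual Lyusternik iteration. Let $(q,\eta_0)\in\gph S$ be near $(p,y)$, and let $q'$ be near $p$. Choose successively $\eta_{j+1}\in F(h(q',\eta_j))$ with
$$
\|\eta_1-\eta_0\|\le\kappa_1L\|q-q'\|,\qquad\|\eta_{j+1}-\eta_j\|\le\kappa_1\ell\|\eta_j-\eta_{j-1}\|\quad(j\ge1).
$$
The total length of these steps is at most $\kappa_1L\|q-q'\|/(1-\kappa_1\ell)$. Hence, for $(q,\eta_0)$ and $q'$ close enough to $(p,y)$ and $p$, the construction stays where the Aubin estimate around $z$ applies. The limit of $\eta_j$ belongs to $S(q')$. Therefore $\fa S(p,y)\le\kappa_1L/(1-\kappa_1\ell)$.

Thus $\fs S(\bar p,\bar y)\le\kappa_1L/(1-\kappa_1\ell)$. Let $\kappa_1\downarrow\kappa_0$ and apply Proposition~\ref{pro-alt} to $S$.
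\end{proof}

We now show that no other multifunction is stable.

\begin{theorem}[A relative Lyusternik--Graves theorem and its converse]\label{thm-dich}
Let $\kappa_0:=\ra F(\bar z)<\infty$.

{\rm (i)} If $F$ is pinched at $\bar z$, then, for every perturbation $f$ with $\kappa_0\lip f(\bar y)<1$, the multifunction $F_f$ is pinched at $\bar z$ and
$$\ra F_f(\bar z)\le\frac{\kappa_0}{1-\kappa_0\lip f(\bar y)}.$$

{\rm (ii)} If $F$ is not pinched at $\bar z$, then there is a perturbation $f$ with $\lip f(\bar y)=0$ and $\ra F_f(\bar z)=\infty$. When $Y$ is a Hilbert space, $f$ can be chosen of class $C^\infty$ with all derivatives vanishing at $\bar y$.
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{thm-impl} with $h(p,y):=p-f(y)$, $L=1$ and $\ell\downarrow\lip f(\bar y)$.

(ii) Take $r,\delta,D$ as in Lemma~\ref{lem-dom}. By part (ii) of that lemma, there are $x_k\in\bd D$ and distinct $y_k,y_k'\in F(x_k)$ with $x_k\to\bar x$ and $y_k,y_k'\to\bar y$. We shall push the graph out of $D$ near $y_k$ and leave it almost fixed near $y_k'$.

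Interchanging $y_k$ and $y_k'$ if necessary, assume that $a_k:=\|y_k-\bar y\|\ge\|y_k'-\bar y\|$. Then $a_k>0$. Passing to a subsequence, assume that $\|x_k-\bar x\|\le\delta/2$, $a_1<r$ and $a_{k+1}\le a_k/2$. Let $U_k$ be a closed ball around $y_k$ of positive radius less than $\min\{a_k/4,\|y_k-y_k'\|\}$. These balls are pairwise disjoint, none contains $\bar y$, and $y_k'\notin U_1\cup\dots\cup U_k$. Choose $s_k>0$ with
$$
\B(y_k',s_k)\subset\B(\bar y,r)\setminus(U_1\cup\dots\cup U_k).
$$
Let $\theta_k:Y\to[0,1]$ be Lipschitz with constant $c_k\ge1$, equal to $1$ at $y_k$ and to $0$ outside $U_k$. Since $D$ is closed and $x_k\in\bd D$, we can choose inductively $e_k\ne0$ such that $p_k:=x_k+e_k\notin D$ and
$$
\|e_k\|\le\min\{\delta/4,\ s_k/k,\ 2^{-k}/c_k\},\qquad\|e_k\|<d(p_j,D)\quad\forall\,j<k .
$$
Put $f:=\sum_k\theta_ke_k$. Then $f(\bar y)=0$. Each term vanishes near $\bar y$, and the $k$th term has Lipschitz constant at most $2^{-k}$. Hence $\lip f(\bar y)=0$.

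Let $\eta\in\B(y_k',s_k)$. Then $f(\eta)$ is either $0$ or $\theta_j(\eta)e_j$ with $j>k$, so
\begin{equation}\label{small}
\|f(\eta)\|<d(p_k,D)\le\|e_k\|.
\end{equation}
It follows that $p_k-f(\eta)\in\B(\bar x,\delta)\setminus D$. Since $\eta\in\B(\bar y,r)$, this means that $\eta\notin F_f(p_k)$. Therefore
$$d(y_k',F_f(p_k))\ge s_k\ge k\|e_k\|.$$
On the other hand, $(x_k+f(y_k'),y_k')$ and $(p_k,y_k)$ belong to $\gph F_f$ and tend to $\bar z$. By \eqref{small}, their first components differ by at most $2\|e_k\|$. Thus $\ra F_f(\bar z)=\infty$.

If $Y$ is a Hilbert space, take $\theta_k$ of class $C^\infty$ with bounded derivatives, and let $c_k$ bound those of orders $1,\dots,k$. The series then converges uniformly together with all its derivatives.
\end{proof}

Proposition~\ref{pro-alt} and Theorem~\ref{thm-dich}~(i) give the following inequality for every $F$ and every perturbation $f$. It is trivial when its right-hand side is not positive.
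\begin{equation}\label{lipgamma}
1/\fs F_f(\bar z)\ge1/\fs F(\bar z)-\lip f(\bar y).
\end{equation}

\section{The Secant--Normal Cone and its Applications}\label{sec-crit}

In this section, $X=\R^n$ and $Y=\R^m$ are Euclidean spaces.

\begin{definition}\label{def-J}
The {\it secant--normal cone} $J(\bar z,G)$ consists of all pairs $(w,z^*)$ for which there are $z_k,z_k'\in G$, $t_k>0$ and $z_k^*\in N(z_k,G)$ such that
$$
z_k\to\bar z,\qquad z_k'\to\bar z,\qquad\frac{z_k'-z_k}{t_k}\to w,\qquad z_k^*\to z^*.
$$
We put
\begin{align*}
\gamma F(\bar z)&:=\inf\big\{\max\{\|u\|,\|y^*\|\}\ \big|\ ((u,v),(x^*,y^*))\in J(\bar z,G),\ \|v\|=\|x^*\|=1\big\},\\
\rad F(\bar z)&:=\inf\{\lip f(\bar y)\mid f\text{ is a perturbation with }\ra F_f(\bar z)=\infty\}.
\end{align*}
\end{definition}

\begin{remark}\label{rem-J}
(i) The set $J(\bar z,G)$ is closed, by a diagonal argument, and it is a cone in $w$ and in $z^*$ separately. Hence the infimum defining $\gamma F(\bar z)$ is attained when it is finite. The two projections of $J(\bar z,G)$ are the paratingent cone and the limiting normal cone. What matters is that the secant and the normal are based at the same points $z_k$.

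(ii) Let $f$ be a $C^1$ perturbation. The diffeomorphism $(x,y)\mapsto(x+f(y),y)$ carries a normal $(x^*,y^*)$ at $(x,y)$ to $(x^*,y^*-\nabla f(y)^\top x^*)$. With $B:=\nabla f(\bar y)$, we obtain the exact sum rule
$$
J(\bar z,\gph F_f)=\big\{((u+Bv,v),(x^*,y^*-B^\top x^*))\mid((u,v),(x^*,y^*))\in J(\bar z,G)\big\}.
$$
\end{remark}

\begin{theorem}[A pointbased criterion and a radius theorem]\label{thm-crit}
One has
\begin{equation}\label{radius}
\rad F(\bar z)=\gamma F(\bar z)=1/\fs F(\bar z).
\end{equation}
Moreover, the following statements are equivalent.

{\rm (i)} $F_f$ has the local relative Aubin property around $\bar z$ for every perturbation $f$ of sufficiently small modulus.

{\rm (ii)} $F_f$ has this property for every $C^\infty$ perturbation $f$ whose derivatives all vanish at $\bar y$.

{\rm (iii)} $F$ has this property and is pinched at $\bar z$.

{\rm (iv)} If $((0,v),(x^*,0))\in J(\bar z,G)$, then $v=0$ or $x^*=0$.

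\noindent When they hold, $\rad F(\bar z)=\gamma F(\bar z)=1/\ra F(\bar z)$. Otherwise $\rad F(\bar z)=0$.
\end{theorem}

\begin{proof}
Write $\gamma:=\gamma F(\bar z)$.

{\it Step 1: $\gamma=1/\fs F(\bar z)$.} Let $\kappa>\fs F(\bar z)$. Take $((u,v),(x^*,y^*))\in J(\bar z,G)$ with $\|v\|=\|x^*\|=1$, and sequences as in Definition~\ref{def-J}. If infinitely many $z_k$ satisfy (a), then \eqref{mor} gives $1\le\kappa\|y^*\|$. Otherwise (b) gives $1\le\kappa\|u\|$. Hence $\gamma\ge1/\kappa$.

Now let $0<\kappa<\fs F(\bar z)$. For every large $k$, some $z_k\in G_{1/k}$ violates both (a) and (b). By \eqref{mor}, there is $(x_k^*,y_k^*)\in N(z_k,G)$ with $\|x_k^*\|=1$ and $\|y_k^*\|<1/\kappa$. There is also $z_k'\in G_{1/k}$ with $t_k:=\|y_k'-y_k\|>\kappa\|x_k'-x_k\|$. Passing to convergent subsequences, we obtain $\gamma\le1/\kappa$.

{\it Step 2: the equivalences.} By Remark~\ref{rem-J}~(i), statement (iv) means that $\gamma>0$. By Step~1 and Proposition~\ref{pro-alt}, this is equivalent to (iii), and then $\gamma=1/\ra F(\bar z)$. Theorem~\ref{thm-dich} gives (iii)$\Rightarrow$(i) and (ii)$\Rightarrow$(iii), and (i)$\Rightarrow$(ii) is obvious.

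{\it Step 3: the radius.} By \eqref{lipgamma}, $\rad F(\bar z)\ge\gamma$. If $\gamma=0$, then (ii) fails and the radius is zero. So let $0<\gamma<\infty$. It suffices to find a linear mapping $B$ with $\|B\|\le\gamma$ such that
$$F^t:=F_{tB(\cdot-\bar y)}$$
satisfies $\gamma F^1(\bar z)=0$. Indeed, (ii) then fails for $F^1$, and so $\rad F(\bar z)\le\|B\|$.

Take $((u,v),(x^*,y^*))$ attaining $\gamma$, with sequences as in Definition~\ref{def-J}. Passing to a subsequence, we are in one of two cases.

Case 1. No $z_k$ is critical. Put $B\eta:=\langle y^*,\eta\rangle x^*$.

Case 2. Every $z_k$ is critical. Put $B\eta:=-\langle v,\eta\rangle u$.

\noindent In both cases $\|B\|\le\gamma$. Let $z_k^s:=(x_k+sB(y_k-\bar y),y_k)\in\gph F^s$. Fix $t\in(0,1)$ and put $c:=(1-t)\gamma$.

We claim that, for large $k$, the point $z_k^t$ is critical for $F^t$ if and only if $z_k$ is critical for $F$. Put $\sigma_k(s):=1/\fa F^s(z_k^s)$. By \eqref{mor} and Remark~\ref{rem-J}~(ii),
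\begin{equation}\label{sigma}
\sigma_k(s')\ge\sigma_k(s)-|s-s'|\gamma\qquad\forall\,s,s'.
\end{equation}
For $0\le s\le t$, inequality \eqref{lipgamma} gives $\ra F^s(\bar z)=\fs F^s(\bar z)\le1/c$. By Lemma~\ref{lem-dom}~(ii), for each such $s$ and all large $k$, either $\sigma_k(s)=0$ or $\sigma_k(s)\ge c/2$. Take a finite partition of $[0,t]$ with mesh less than $c/(2\gamma)$. For large $k$, inequality \eqref{sigma} shows that $\sigma_k$ vanishes either at all nodes or at none. This proves the claim.

Let $\kappa>\fs F^t(\bar z)$. In Case~1, the claim and Lemma~\ref{lem-dom}~(ii) give $\fa F^t(z_k^t)\le\kappa$ for large $k$. The normals $(x_k^*,y_k^*-tB^\top x_k^*)$ at $z_k^t$ converge to $(x^*,(1-t)y^*)$, so $1\le\kappa(1-t)\|y^*\|$. In Case~2, the claim shows that $z_k^t$ satisfies (b) for $F^t$ when $k$ is large. The transformed secants converge to $(u+tBv,v)=((1-t)u,v)$, so $1\le\kappa(1-t)\|u\|$.

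In both cases $\gamma F^t(\bar z)\le(1-t)\gamma$. Since $F^t$ is obtained from $F^1$ by a perturbation of modulus at most $(1-t)\gamma$, inequality \eqref{lipgamma} yields $\gamma F^1(\bar z)\le2(1-t)\gamma$. Letting $t\uparrow1$ completes the proof.
\end{proof}

For generalized equations with polyhedral structure, such as variational inequalities over polyhedra and Karush--Kuhn--Tucker systems, the criterion reduces to a uniqueness statement for one linearized problem.

\begin{corollary}\label{cor-poly}
Let the graph of $\Phi:\R^m\rightrightarrows\R^n$ be a finite union of convex polyhedra, let $g:\R^m\to\R^n$ be of class $C^1$, and let $\bar x\in g(\bar y)+\Phi(\bar y)$. Put
$$F:=(g+\Phi)^{-1},\qquad\Lambda:=\big(g(\bar y)+\nabla g(\bar y)(\cdot-\bar y)+\Phi\big)^{-1}.$$
Then $F$ satisfies the equivalent statements of Theorem~\ref{thm-crit} if and only if $\Lambda$ is pinched at $\bar z$. In this case $\ra F(\bar z)=\ra\Lambda(\bar z)$.
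\end{corollary}

\begin{proof}
Each of $F$ and $\Lambda$ is obtained from the other by a perturbation of modulus zero, so $\fs F(\bar z)=\fs\Lambda(\bar z)$ by \eqref{lipgamma}. It remains to show that $\Lambda$ satisfies (iv) if it is pinched.

Assume that $\bar z=0$. Near $0$, the graph of $\Lambda$ coincides with a finite union $H$ of polyhedral convex cones. The hyperplanes defining these cones divide the space into finitely many relatively open cells. The set $H$ is a union of cells, and $N(\cdot,H)$ is constant on each of them. By \eqref{mor}, the closed set $\Sigma$ of critical points of $H$ is a union of cells. Hence $\Sigma$ and $H-\Sigma$ are finite unions of polyhedral convex cones. In particular, $H-\Sigma$ is a closed cone.

Let $((0,v),(x^*,0))\in J(0,H)$ with $x^*\ne0$. We may assume that all the corresponding $z_k$ lie in one cell. Their common normal cone contains $(x^*,0)$, so $z_k\in\Sigma$. Therefore $(0,v)=z'-z$ for some $z'\in H$ and $z\in\Sigma$. For small $t>0$, the points $tz$ and $tz'$ of $\gph\Lambda$ have the same first component, and $tz$ is critical. Since $\Lambda$ is pinched, $v=0$.
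\end{proof}

\begin{example}
Consider the linear complementarity problem studied in \cite{MLYY} and in \cite[Example~3]{QTY}:
$$
F(x):=\{y\in\R^2\mid0\le y\perp My+x\ge0\},\qquad M:=\begin{bmatrix}-1&0\\1&1\end{bmatrix},\qquad\bar z=0.
$$
Here $\dom F=\R_+\times\R$, and on this set
$$F(x)=\big\{(0,(-x_2)_+),\ (x_1,(-x_1-x_2)_+)\big\}.$$
The two Lipschitz branches coincide exactly when $x_1=0$, so $F$ is pinched. The largest norm of their Jacobians is $(1+\sqrt5)/2$, attained by the second branch where $0<x_1<-x_2$. Hence $\ra F(0)=(1+\sqrt5)/2$.

Consequently, the nonlinear problem $0\le y\perp My+f(y)+x\ge0$ has the local relative Aubin property whenever $f(0)=0$ and $\lip f(0)<(\sqrt5-1)/2$, and this threshold is exact. For $f(y)=(y_2^2,0)$, the domain is $\{x\mid x_1+((-x_2)_+)^2\ge0\}$. It is not convex, so the criteria of \cite{MLYY,MWY,QTY} cannot be applied to it.

If $M$ is replaced by $-I$, then $F(x)=\{0,x_1\}\times\{0,x_2\}$ on $\R^2_+$. This multifunction also has the relative Aubin property. But it has two values at $(0,x_2)$ for $x_2>0$, so its radius is zero.
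\end{example}

\section{Linearization without Surjectivity and its Applications}\label{sec-lin}

Some important systems have the relative Aubin property without being pinched. Examples are linear systems containing two opposite inequalities, with nontrivial solution sets, and mappings of constant nonmaximal rank. By Theorem~\ref{thm-dich}~(ii), the derivative of the data at the reference point cannot detect the property for them. We show that the derivatives at nearby points can. In this section, $X$ and $Y$ are again Banach spaces.

Let $T(z,G)$ be the contingent cone, that is, the closed cone of all limits of $(z_k-z)/t_k$ with $z_k\in G$ and $t_k\downarrow0$. The graphical derivative is $DF(z)(u):=\{v\mid(u,v)\in T(z,G)\}$. We put
\begin{align*}
\alpha(z)&:=\inf\{\kappa>0\mid d(0,DF(z)(u))\le\kappa\|u\|\ \ \forall\,u\in\dom DF(z)\},\\
\beta(z)&:=\inf\{\kappa>0\mid d(v,DF(z)(0))\le\kappa\|u\|\ \ \forall\,(u,v)\in T(z,G)\}.
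\end{align*}
Thus $\alpha(z)$ measures the size of solutions of those linearized problems that are solvable, and $\beta(z)$ is the Hoffman constant of the linearization.

The next notion comes from Shapiro and Al-Khayyal \cite{SA}. It is a primal counterpart of subsmoothness \cite{ADT}.

\begin{definition}
$G$ has the {\it Shapiro property} at $z_0\in G$ if, for every $\varepsilon>0$,
$$d(z'-z,T(z,G))\le\varepsilon\|z'-z\|$$
for all $z,z'\in G$ sufficiently near $z_0$. It has this property {\it around} $\bar z$ if it has it at every point of $G$ near $\bar z$.
\end{definition}

\begin{remark}\label{rem-shap}
(i) Let $G=\Psi(C)$, where $C$ is closed and convex and $\Psi$ is a $C^1$ diffeomorphism. Then $T(\Psi(c),G)=\Psi'(c)T(c,C)$, and this cone contains $\Psi'(c)(c'-c)$ for all $c'\in C$. Hence $G$ has the Shapiro property everywhere.

(ii) If $G$ is locally closed and has the Shapiro property at $z$, then
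\begin{equation}\label{deriv}
d(z+tw,G)=o(t)\quad\text{as }t\downarrow0,\qquad\forall\,w\in T(z,G).
\end{equation}
Indeed, given $\varepsilon>0$, fix $z_1=z+t_1w_1\in G$ sufficiently near $z$, with $t_1>0$ and $\|w_1-w\|\le\varepsilon$. Applying the Shapiro property to $z_1-z'$ gives $\limsup d(w,T(z',G))\le\varepsilon+\varepsilon\|w_1\|$ as $z'\to z$ in $G$. Thus $w$ belongs to the inner limit of the cones $T(z',G)$. For a closed set in a Banach space, this inner limit is contained in the Clarke tangent cone \cite{Tre}, \cite[Section~4.1]{AF}. This implies \eqref{deriv}.
\end{remark}

The following lemma turns approximate solutions into exact ones.

\begin{lemma}\label{lem-iter}
Let $E\subset X\times Y$ be closed, $(x,y)\in E$, $x'\in X$, $\kappa>0$ and $\mu>\kappa\|x-x'\|$. Suppose that, for every $\tau>0$ and every $(\xi,\eta)\in E$ with $\|\eta-y\|+\kappa\|\xi-x'\|<\mu$, there is $(\xi',\eta')\in E$ with
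$$\|\xi'-x'\|\le\tau,\qquad\|\eta'-\eta\|\le\kappa\|\xi-x'\|+\tau.$$
Then $E$ contains a point $(x',\eta)$ with $\|\eta-y\|\le\mu$.
\end{lemma}

\begin{proof}
Choose $\tau_j>0$ with $(1+\kappa)\sum_j\tau_j<\mu-\kappa\|x-x'\|$. Starting from $(\xi_0,\eta_0)=(x,y)$, obtain $(\xi_j,\eta_j)$ from its predecessor with $\tau=\tau_j$. At the $j$th step, the quantity $\|\eta_j-y\|+\kappa\|\xi_j-x'\|$ increases by at most $(1+\kappa)\tau_j$, so it stays below $\mu$. Moreover, $\xi_j\to x'$ and $\|\eta_{j+1}-\eta_j\|\le\kappa\tau_j+\tau_{j+1}$ for $j\ge1$. The sequence therefore converges to a point with the required properties.
\end{proof}

\begin{theorem}[A linearization theorem without surjectivity]\label{thm-lin}
Let $G$ have the Shapiro property around $\bar z$. Then
$$
\ra F(\bar z)=\limsup_{z\to\bar z,\ z\in G}\alpha(z)=\limsup_{z\to\bar z,\ z\in G}\beta(z),
$$
where $z=\bar z$ is allowed in the upper limits. If this number is finite, then the local domain satisfies $T(x,D)=\dom DF(z)$ for all $z\in G$ near $\bar z$.
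\end{theorem}

\begin{proof}
We prove three inequalities in a cycle. Throughout, $0<\kappa<\kappa_1<\kappa_2$, and $r$ is so small that $G$ has the Shapiro property at every point of $G_r$.

{\it Step 1: if \eqref{lra} holds, then $\alpha(z)\le\kappa$ for $z\in G$ with $\|z-\bar z\|<r$.} Let $(u,v)$ and $(u',v')$ belong to $T:=T(z,G)$. By \eqref{deriv}, there are points $z_t=z+t(u,v)+o(t)$ and $z_t'=z+t(u',v')+o(t)$ in $G$. By \eqref{lra}, there is $\eta_t\in F(x_t')$ with $\|\eta_t-y_t\|\le\kappa_1\|x_t-x_t'\|$. The vectors $((x_t',\eta_t)-z)/t$ are bounded. By the Shapiro property at $z$, their distance from $T$ tends to zero.

Hence, for every $\tau>0$, there is $(u'',v'')\in T$ with $\|u''-u'\|\le\tau$ and $\|v''-v\|\le\kappa_1\|u-u'\|+\tau$. Applying Lemma~\ref{lem-iter} with $E=T$ and letting $\kappa_1\downarrow\kappa$, we obtain
\begin{equation}\label{lipT}
d(v,DF(z)(u'))\le\kappa\|u-u'\|\qquad\forall\,(u,v),(u',v')\in T .
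\end{equation}
The choice $(u,v)=0$ gives $\alpha(z)\le\kappa$.

{\it Step 2: if $\alpha\le\kappa$ on $G_r$, then $\beta(z)\le\kappa$ for $z\in G$ with $\|z-\bar z\|<r$.} Let $(u,v)\in T(z,G)$ and $z_t=z+t(u,v)+o(t)\in G$. Apply \eqref{eke} on $G_r$, starting from $z_t$, with the metric \eqref{metric} and $\varphi(\xi,\eta):=\kappa_2\|\xi-x\|$. We obtain $\hat z$, depending on $t$, with
\begin{equation}\label{lin1}
\kappa_2\|\hat x-x\|+\|\hat y-y_t\|\le\kappa_2\|x_t-x\|.
\end{equation}
Thus $\|\hat z-z\|=O(t)$. By the Shapiro property at $z$, there is $a\in\dom DF(\hat z)$ with
$$e_t:=\|a-(x-\hat x)\|=o(t).$$
Since $\alpha(\hat z)\le\kappa$, there is $b$ with $(a,b)\in T(\hat z,G)$ and $\|b\|\le\kappa_1\|a\|$.

Fix a small $t$, and insert points $\hat z+s(a,b)+o(s)\in G_r$ into the second inequality of \eqref{eke}. Use
$$\|\hat x+sa-x\|\le(1-s)\|\hat x-x\|+se_t,$$
divide by $s$, and let $s\downarrow0$. This gives
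$$
\kappa_2\|\hat x-x\|\le\kappa_2e_t+\kappa_1\|a\|\le(\kappa_1+\kappa_2)e_t+\kappa_1\|\hat x-x\|.
$$
Therefore $\|\hat x-x\|=o(t)$. By the Shapiro property at $z$ again, the distance from $(\hat z-z)/t$ to $T(z,G)$ tends to zero. Together with \eqref{lin1}, this gives, for every $\tau>0$, a vector $(u'',v'')\in T(z,G)$ with $\|u''\|\le\tau$ and $\|v''-v\|\le\kappa_2\|u\|+\tau$. Lemma~\ref{lem-iter}, with $E=T(z,G)$ and $x'=0$, yields $\beta(z)\le\kappa_2$. Now let $\kappa_2\downarrow\kappa$.

{\it Step 3: if $\beta\le\kappa$ on $G_r$, then $\ra F(\bar z)\le\kappa$.} Choose $\varepsilon>0$ so small that, with $\varepsilon':=\varepsilon(1+\varepsilon)(1+\kappa_1)$,
\begin{equation}\label{eps}
(1+\varepsilon)\kappa_1+\varepsilon'\le\kappa_2(1-\varepsilon-\varepsilon').
\end{equation}
Decrease $r$ so that the Shapiro inequality holds on $G_r$ with $\varepsilon/2$, and put $r_1:=r/4$.

Let $z,z'\in G_{r_1}$ and $M\ge1$. Apply \eqref{eke} on $G_r$, starting from $z'$, with the metric $\varepsilon\|\cdot-\cdot\|$ and
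$$\varphi(\xi,\eta):=\|\eta-y\|+M\|\xi-x'\|.$$
The resulting point satisfies $\|\hat y-y\|+M\|\hat x-x'\|\le2r_1$, so $\hat z\in G_{3r_1}$. Choose $(a,b)\in T(\hat z,G)$ with $\|(a,b)-(z-\hat z)\|\le\varepsilon\|z-\hat z\|$. Since $\beta(\hat z)\le\kappa$, there is $c$ with $(0,c)\in T(\hat z,G)$ and $\|c-b\|\le\kappa_1\|a\|$. Hence
\begin{equation}\label{lin2}
e:=\|c-(y-\hat y)\|\le\kappa_1\|\hat x-x\|+\varepsilon(1+\kappa_1)\big(\|\hat x-x\|+\|\hat y-y\|\big).
\end{equation}
Insert points $\hat z+s(0,c)+o(s)\in G_r$ into \eqref{eke}. The term containing $M$ changes only by $o(s)$, and $\|\hat y+sc-y\|\le(1-s)\|\hat y-y\|+se$. Dividing by $s$ and letting $s\downarrow0$, we obtain
$$
\|\hat y-y\|\le e+\varepsilon\|c\|\le(1+\varepsilon)e+\varepsilon\|\hat y-y\|.
$$
By \eqref{lin2} and \eqref{eps}, $\|\hat y-y\|\le\kappa_2\|\hat x-x\|$. We have thus found, for all $z,z'\in G_{r_1}$ and all $M\ge1$, a point $\hat z\in G_r$ with
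\begin{equation}\label{lin3}
\|\hat x-x'\|\le2r_1/M,\qquad\|\hat y-y\|\le\kappa_2\|x-x'\|+2\kappa_2r_1/M .
\end{equation}

Finally, let $r_2:=r_1/(4+3\kappa_2)$, $z,z'\in G_{r_2}$ and $\kappa_2\|x-x'\|<\mu\le3\kappa_2r_2$. Every $(\xi,\eta)\in G_r$ with $\|\eta-y\|+\kappa_2\|\xi-x'\|<\mu$ lies in $G_{r_1}$. So \eqref{lin3} verifies the hypothesis of Lemma~\ref{lem-iter} for $E=G_r$ and the constant $\kappa_2$. It follows that $d(y,F(x'))\le\kappa_2\|x-x'\|$. Letting $\kappa_2\downarrow\kappa$ completes this step and proves the equalities.

{\it Step 4: the local domain.} Let \eqref{lra} hold, and let $z\in G$ be near $\bar z$. The inclusion $\dom DF(z)\subset T(x,D)$ is immediate. Conversely, let $x+t_ku_k\in D$ with $t_k\downarrow0$ and $u_k\to u$. By \eqref{lra}, there are $y_k\in F(x+t_ku_k)$ with $\|y_k-y\|=O(t_k)$. The Shapiro property at $z$ then shows that $u$ lies in the closure of $\dom DF(z)$. This domain is closed, by \eqref{lipT} and the Cauchy sequence argument of Lemma~\ref{lem-dom}~(i).
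\end{proof}

\begin{example}
The Shapiro property cannot be omitted. Let the graph of $F:\R^2\rightrightarrows\R$ be the union of the curves $t\mapsto((t,0),0)$ and $t\mapsto((t,t^2),t)$. Then $\alpha,\beta\le1$ everywhere. However, $F(t,0)=\{0\}$ and $F(t,t^2)=\{t\}$, so $\ra F(0)=\infty$.
\end{example}

We now turn to constraint systems.

\begin{corollary}\label{cor-rob}
Let $K\subset X$ and $Q\subset Y$ be closed convex sets, let $g:Y\to X$ be of class $C^1$, and let $\bar y\in Q$ with $g(\bar y)\in K$. The multifunction
$$F(x):=\{y\in Q\mid g(y)+x\in K\}$$
has the local relative Aubin property around $(0,\bar y)$ if and only if there is $\kappa>0$ with the following property. For all $(k,y)\in K\times Q$ near $(g(\bar y),\bar y)$ and all $u\in X$, the system
$$v\in T(y,Q),\qquad g'(y)v+u\in T(k,K)$$
either has no solution or has a solution with $\|v\|\le\kappa\|u\|$. The infimum of such $\kappa$ equals $\ra F(0,\bar y)$.
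\end{corollary}

\begin{proof}
The graph of $F$ is the image of $K\times Q$ under the diffeomorphism $(k,y)\mapsto(k-g(y),y)$. By Remark~\ref{rem-shap}~(i), it has the Shapiro property, and the displayed system describes $DF$. Apply Theorem~\ref{thm-lin}.
\end{proof}

\begin{remark}
Corollary~\ref{cor-rob} joins three classical results. If all the linearized systems are solvable, it is Robinson's stability theorem \cite{Rob}. If the spaces are finite-dimensional, $g$ is affine and $K,Q$ are polyhedra, there are only finitely many linearizations, and it is a local form of Hoffman's lemma \cite{Hof}. If $K=\{0\}$ and $Q=Y$, it is a metric form of the constant rank theorem: an estimate
$$d\big(y,g^{-1}(g(y'))\big)\le\kappa\|g(y)-g(y')\|$$
holds for all $y,y'$ near $\bar y$ if and only if an estimate $d(v,\ker g'(y))\le\kappa'\|g'(y)v\|$ holds for all $v$ and all $y$ near $\bar y$. Neither the kernels nor the ranges need to be complemented.
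\end{remark}

Our last application concerns one semidefinite constraint. Let $\Sy^n$ be the space of real symmetric matrices with the Frobenius norm. For a subspace $R\subset\R^n$, let $\Pi_R$ be the orthogonal projector onto $R$. Let $\Sy(R)$ be the space of symmetric matrices with range in $R$, and $\Sy_+(R)$ its positive semidefinite cone. Convergence of subspaces means convergence of their projectors.

\begin{theorem}\label{thm-sdp}
Let $g:\R^m\to\Sy^n$ be of class $C^1$, with $g(\bar y)\succeq0$. Put $\bar R:=\ker g(\bar y)$ and $W_y:=\ker g'(y)^*\subset\Sy^n$. The multifunction
$$F(x):=\{y\in\R^m\mid g(y)+x\succeq0\},\qquad x\in\Sy^n,$$
has the local relative Aubin property around $(0,\bar y)$ if and only if one of the following conditions holds.

{\rm (i)} Robinson's constraint qualification holds, that is, $W_{\bar y}\cap\Sy_+(\bar R)=\{0\}$.

{\rm (ii)} $g$ is constant near $\bar y$.

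{\rm (iii)} $W_{\bar y}\cap\Sy(\bar R)$ is spanned by one nonzero matrix that is positive definite on $\bar R$, and $W_y\cap\Sy(R)\ne\{0\}$ for all $(y,R)$ near $(\bar y,\bar R)$.
\end{theorem}

\begin{proof}
Define $A_{y,R}:\R^m\to\Sy(R)$ by $A_{y,R}v:=\Pi_R(g'(y)v)\Pi_R$. The kernel of its adjoint is $W_y\cap\Sy(R)$. The tangent cone to the positive semidefinite cone at a matrix with kernel $R$ is $\{U\mid\Pi_RU\Pi_R\succeq0\}$. So the linearized systems of Corollary~\ref{cor-rob} reduce to
\begin{equation}\label{sdp}
A_{y,R}v+U\succeq0,\qquad U\in\Sy(R).
\end{equation}
Let $\alpha(y,R)$ be the infimum of all $\kappa$ such that every solvable system \eqref{sdp} has a solution with $\|v\|\le\kappa\|U\|$.

If positive semidefinite matrices converge to $g(\bar y)$, then a subsequence of their kernels converges to a subspace of $\bar R$. Conversely, if $R_j\to R\subset\bar R$, then the matrices $(I-\Pi_{R_j})(g(\bar y)+I/j)(I-\Pi_{R_j})$ are positive semidefinite, have kernels $R_j$, and converge to $g(\bar y)$. Hence the local relative Aubin property is equivalent to
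\begin{equation}\label{bdd}
\limsup_{j\to\infty}\alpha(y_j,R_j)<\infty\quad\text{whenever } y_j\to\bar y\text{ and }R_j\to R\subset\bar R .
\end{equation}
For such sequences, write $A_j:=A_{y_j,R_j}$.

{\it Sufficiency.} Under (ii), $\alpha(y,R)=0$ for $y$ near $\bar y$. Next, suppose that $W_{\bar y}\cap\Sy_+(R)=\{0\}$. By separation, there is $v_0$ with $A_{\bar y,R}v_0\succeq2\Pi_R$. Then $A_jv_0\succeq\Pi_{R_j}$ for large $j$. So $\|U\|v_0$ solves \eqref{sdp} for $(y_j,R_j)$, and $\alpha(y_j,R_j)\le\|v_0\|$. This proves \eqref{bdd} under (i), and also under (iii) when $R\ne\bar R$.

It remains to treat (iii) with $R=\bar R$. Identify $\Sy(R_j)$ with $\Sy(\bar R)$ by orthogonal matrices tending to $I$. Then $A_j\to A_{\bar y,\bar R}$. The range of the limit has codimension one. By (iii) and the lower semicontinuity of rank, so does the range of $A_j$ for large $j$. Hence the nonzero singular values of $A_j$ are bounded below by some $c>0$, and the range of $A_j$ has a unit normal $Z_j\in\Sy(R_j)$ that is positive definite on $R_j$.

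If $A_jv+U\succeq0$ is solvable, then $\langle U,Z_j\rangle\ge0$. There is $v$ with $A_jv=\langle U,Z_j\rangle Z_j-U$ and $\|v\|\le\|U\|/c$, and this $v$ is a solution. Thus $\alpha(y_j,R_j)\le1/c$.

{\it Necessity.} Assume \eqref{bdd}. We first show that, for every subspace $R\subset\bar R$,
\begin{equation}\label{persist}
W_{\bar y}\cap\Sy_+(R)\ne\{0\}\ \Longrightarrow\ W_y\cap\Sy(R')\ne\{0\}\ \text{ for all }(y,R')\text{ near }(\bar y,R).
\end{equation}
Otherwise there are $0\ne Z\in W_{\bar y}\cap\Sy_+(R)$ and $(y_j,R_j)\to(\bar y,R)$ such that every $A_j$ is surjective. Put $Z_j:=\Pi_{R_j}Z\Pi_{R_j}\succeq0$, so that $Z_j\to Z$. The system $A_jv-Z_j\succeq0$ is solvable, and each solution satisfies $\|Z_j\|^2\le\langle v,g'(y_j)^*Z_j\rangle$. Since $g'(y_j)^*Z_j\to0$, we get $\alpha(y_j,R_j)\to\infty$. This contradicts \eqref{bdd}.

Suppose that (i) fails. Let $k\ge1$ be the least rank of a nonzero matrix in $C:=W_{\bar y}\cap\Sy_+(\bar R)$. If $Z\in C$ has rank $k$ and range $R$, then
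\begin{equation}\label{line}
W_{\bar y}\cap\Sy(R)=\R Z .
\end{equation}
Indeed, if this space contained a matrix $Z'$ independent of $Z$, then the line $Z+\R Z'$ would meet the relative boundary of the pointed cone $\Sy_+(R)$. This would give a nonzero element of $C$ of rank less than $k$. We distinguish three cases.

Case 1. $k=\dim\bar R$. Then \eqref{line} and \eqref{persist} give (iii).

Case 2. $k=1$. Write $Z=aa^\top$. By \eqref{persist}, $bb^\top\in W_y$ for all $(y,b)$ near $(\bar y,a)$. These matrices $bb^\top$ span $\Sy^n$. Hence $g'(y)=0$ near $\bar y$, and (ii) holds.

Case 3. $2\le k<\dim\bar R$. We show that this is impossible. Let $\Gamma$ be the set of ranges of the elements of $C$ of rank $k$. It is a nonempty subset of the Grassmannian of $k$-dimensional subspaces of $\bar R$.

The set $\Gamma$ is closed, because a limit of unit elements of $C$ of rank $k$ still has rank $k$, by minimality. To see that it is open, let $R\in\Gamma$ be the range of a unit matrix $Z\in C$, and let $R_j\to R$ with $R_j\subset\bar R$. By \eqref{persist}, there are unit matrices $Z_j\in W_{\bar y}\cap\Sy(R_j)$ for large $j$. By \eqref{line}, their signs can be chosen so that $Z_j\to Z$. Then $Z_j$ is positive definite on $R_j$ for large $j$, so $R_j\in\Gamma$. Since the Grassmannian is connected, $\Gamma$ contains every $k$-dimensional subspace of $\bar R$.

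Fix a subspace $E\subset\bar R$ of dimension $k+1$, and consider the compact convex set
$$\Delta:=\{Z\in W_{\bar y}\cap\Sy_+(E)\mid\operatorname{tr}Z=1\}.$$
By the preceding paragraph and \eqref{line}, every hyperplane of $E$ is the range of exactly one element of $\Delta$. The average of two distinct such elements is positive definite on $E$. Hence the relative boundary of $\Delta$ consists precisely of its elements that are singular on $E$, and all of these have rank $k$.

Therefore $Z\mapsto E\cap\ker Z$ is a continuous bijection from the relative boundary of $\Delta$ onto the real projective space $\R P^k$. By compactness, it is a homeomorphism. But the relative boundary of $\Delta$ is homeomorphic to a sphere, whereas $\R P^k$ has fundamental group $\mathbb Z/2\mathbb Z$ for $k\ge2$. This contradiction completes the proof.
\end{proof}

\begin{example}
For $g(y)=\begin{bmatrix}y_1&y_2\\y_2&-y_1\end{bmatrix}$ and $\bar y=0$, condition (iii) holds with $W_y=\R I$, while (i) and (ii) fail. Here $F(x)$ is a disc of radius $\frac12\operatorname{tr}x$ when $\operatorname{tr}x\ge0$, and it is empty otherwise. For $g(y)=\operatorname{diag}(y,-y)$ with $y\in\R$, all three conditions fail at $\bar y=0$. So, in contrast with linear inequalities, an affine semidefinite constraint need not have the property.
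\end{example}

\section*{Conclusion}

We determined when the local relative Aubin property of a closed multifunction is stable under Lipschitz perturbations: a localization of the multifunction must be single-valued on the boundary of its local domain. In that case the Lyusternik--Graves theorem holds in Banach spaces with its classical constant. In finite dimensions, this case has a pointbased characterization and satisfies the radius theorem. For graphs with the Shapiro property, we characterized the property and its exact constant by linearizations, whether or not it is stable, and we used this to classify semidefinite constraints. The criteria of Theorems~\ref{thm-crit}, \ref{thm-lin} and~\ref{thm-sdp} require neither convexity nor knowledge of the domain. We have not given such a criterion for unstable multifunctions whose graphs lack the Shapiro property.

\end{document}
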